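# ON THE LIMITS OF FAST APPROXIMATION TO THE BAYES ESTIMATE OF A MIXING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Newton's recursion was proposed as a fast substitute for the posterior mean of a mixing distribution under a Dirichlet process prior. I determine how far such substitutes can be improved when the parameter space has $k$ points, the sampling model is part of the input, and the prior has uniform center and mass $M$. Fix $\varepsilon,\delta\in(0,1)$. If $1/k\le M\le k-k^{\delta}$, then unless NP = RP no polynomial-time algorithm is guaranteed to come within total variation distance $1-\varepsilon$ of the Bayes estimate. This holds even for identifiable models with nearly constant densities and for data drawn from the model. Under the randomized exponential time hypothesis it holds up to $M=k-(\log k)^{1+\delta}$. That boundary is nearly exact: a new importance sampler approximates the Bayes estimate in polynomial time once $M\ge k-\log k/(\log\log k)^2$.

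*AMS subject classification.* Primary 62G05, 68Q17; secondary 62F15, 65C05.
*Keywords and phrases.* Dirichlet process, predictive recursion, inapproximability, log-concave sampling.

## 1. Dirichlet Mixture Models

Latent values $\phi_1,\ldots,\phi_n$ are drawn independently from an unknown probability vector $f$ on a set $\Phi$ of $k\ge2$ points. Each produces an observation $x_i$ through a known sampling density $p(x|\phi_i)$. The observations thus have density $c(x,f)=\sum_\phi p(x|\phi)f_\phi$. A Dirichlet process prior with center $f_0$ and mass $M$ gives $f$ the Dirichlet distribution with parameters $\alpha_\phi=Mf_0(\phi)$. The posterior density is proportional to

$$\prod_{i=1}^n c(x_i,f)\ \prod_{\phi\in\Phi}f_\phi^{\alpha_\phi-1}.\tag{1}$$

The problem is to compute the Bayes estimate $f^B$, the mean of (1). Three cases are worth keeping in mind.

1. $\Phi$ is a fine grid and $M$ is fixed. This is the usual discretization of the nonparametric model of Antoniak (1974).
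2. $\Phi$ is a set of topics and the $x_i$ are the words of a document. Then (1) is the posterior in latent Dirichlet allocation, often used with a constant $\alpha_\phi<1$.
3. $\Phi$ is a set of assets, $p(x_i|\phi)$ is proportional to the gross return on day $i$, and $\alpha_\phi=1/2$. Then $f^B$ is the universal portfolio of Cover and Ordentlich (1996).

Newton (2002) studied a recursive approximation to $f^B$. It is exact for one observation, and in his binomial example its average over data orderings resembles the Monte Carlo estimate of Liu (1996). Later work established consistency (Ghosh and Tokdar, 2006; Tokdar, Martin and Ghosh, 2009), gave a quasi-Bayes interpretation (Fortini and Petrone, 2020), and showed merging with Bayes procedures in Poisson compound decision problems (Favaro and Fortini, 2026). These results do not say whether some better algorithm, still fast, could track $f^B$ in every model.

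The closest earlier work I know is by Sontag and Roy (2011). They observed that (1) is log-concave, and so can be sampled efficiently, when all $\alpha_\phi\ge1$; Kalai and Vempala (2002) had treated $\alpha_\phi=1$. Sontag and Roy proved that finding posterior modes is NP-hard, and that posterior sampling is NP-hard for Dirichlet parameters that vanish rapidly with the size of the instance. They left the general sampling question open. I show that both sampling and estimation are hard for every constant parameter below one, at every nontrivial fixed accuracy. I also locate the transition, which lies slightly beyond the log-concave range.

## 2. The Cost of the Bayes Estimate

Newton's recursion starts from $f_0$ and, given weights $w_i$, sets

$$f_i(\phi)=(1-w_i)f_{i-1}(\phi)+w_i\frac{p(x_i|\phi)f_{i-1}(\phi)}{c(x_i,f_{i-1})}.$$

It takes $O(nk)$ arithmetic operations. His sampling theory assumes that $\Phi$ is finite and that $\underline p=\inf p(x|\phi)$ and $\overline p=\sup p(x|\phi)$ are positive and finite. My lower bound stays within these assumptions.

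An algorithm receives a finite table of rational values $p(x|\phi)$ and the list $x_1,\ldots,x_n$, and returns a probability vector $\hat f$. Its error is $\|\hat f-f^B\|_{TV}=\frac12\sum_\phi|\hat f_\phi-f^B_\phi|$, which never exceeds one. The randomized exponential time hypothesis is used in the following form: no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$ (see Impagliazzo, Paturi and Zane, 2001).

The governing quantity is the *deficit* of the prior,

$$\Delta=\sum_\phi(1-\alpha_\phi)_+ .$$

For uniform $f_0$ it equals $(k-M)_+$.

**THEOREM 1** *Fix $\varepsilon,\delta\in(0,1)$. For each $k$ let the prior have uniform center and mass $M_k\ge1/k$. Suppose that a randomized polynomial-time algorithm satisfies*

$$E\|\hat f-f^B\|_{TV}\le1-\varepsilon\tag{2}$$

*for every identifiable model with $\overline p/\underline p\le1+\varepsilon$, every $n$, and every true mixing distribution. The expectation is over the independent observations and the algorithm's randomness.*

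*(a) If $M_k\le k-k^\delta$ for all large $k$, then NP = RP.*

*(b) If $M_k\le k-(\log k)^{1+\delta}$ for all large $k$, then the randomized exponential time hypothesis is false.*

*The same conclusions hold if, instead of (2), the law of $\hat f$ given the data is within expected total variation distance $1-\varepsilon$ of the posterior.*

**THEOREM 2** *There is a randomized algorithm with the following property. Given any model, any data of positive marginal probability, rational parameters $\alpha_\phi\ge1/2$, and $\varepsilon\in(0,1/2)$, it returns $\hat f$ with $E\|\hat f-f^B\|_{TV}\le\varepsilon$ in time*

$$N^{O(1)}\exp\{O(\Delta(\log\log N)^2)\},$$

*where $N\ge16$ bounds the input length, $M$ and $1/\varepsilon$.*

I add three comments.

1. *Reach*: Theorem 1 covers any polynomial-time implementation of the recursion, including data-dependent weights and averages over many orderings. It equally covers sequential imputation and Markov chain Monte Carlo run for polynomial time.

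2. *Sharpness*: Since $k\le N$, the time in Theorem 2 is polynomial in $N$ when $\Delta=O(\log k/(\log\log k)^2)$. For uniform $f_0$, under the hypothesis in (b), the critical deficit is therefore $(\log k)^{1+o(1)}$.

3. *Limitations*: The hard models are constructed for the purpose, and $n$ is a large fixed power of $k$, depending on $\varepsilon$. The difficulty lies in directions of $f$ about which the data say almost nothing. I make no claim about a particular one-dimensional family such as the binomial, or about estimating the marginal density $c(\cdot,f)$.

## 3. Lower Bound Theory

The likelihood can confine $f$ to a thin neighborhood of any prescribed subspace containing the constants. If the deficit is large compared with the dimension of that subspace, the prior then pushes $f$ toward the sparsest points there. A related competition between Dirichlet exponents and dimension appears in Rousseau and Mengersen (2011). For the hardness of finding sparse solutions to linear systems, see Amaldi and Kann (1998).

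In this section $\alpha_\phi=\alpha<1$, so that $\Delta=k(1-\alpha)$. I write $\|\cdot\|$ for the Euclidean norm and $|y|=\sum_\phi y_\phi$.

Let $W$ be a $d$-dimensional subspace of $\mathbb R^k$ containing $\mathbf 1=(1,\ldots,1)$, and let $A$ be the orthogonal projection onto $W^\perp$. For $\eta\in(0,1/2]$, define a model on the $2k$ outcomes $x=(\sigma,\psi)\in\{-1,1\}\times\Phi$ by

$$p(\sigma,\psi|\phi)=\frac{1+\sigma\eta A_{\psi\phi}}{2k}.\tag{3}$$

Since $|A_{\psi\phi}|\le1$, this has $\overline p/\underline p\le(1+\eta)/(1-\eta)$. Every probability vector in $W$ generates uniformly distributed data. Identifiability will be restored later by a small perturbation.

Let $n(x)$ be the observed frequencies and put $q_x=2k\,n(x)/n$. For uniform data $E\sum_x(q_x-1)^2\le4k^2/n$. Hence, with probability at least $1-4/k^2$,

$$\sum_x(q_x-1)^2\le k^4/n.\tag{4}$$

**LEMMA 1** *Fix $\gamma\in(0,1)$ and $\eta$. Suppose that $W$ contains a probability vector $f^*$ with at most $s$ nonzero entries, that the data satisfy (4), and that*

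$$k^{-2}\le\alpha<1,\qquad d\le\gamma\Delta/2,\qquad n\ge k^{60/\gamma}.$$

*Then the posterior probability of the event*

$$\|Af\|\le k^{-3}\quad\text{and}\quad\#\{\phi:f_\phi\ge k^{-3}\}<s+\gamma k\tag{5}$$

*tends to one as $k\to\infty$, uniformly under these conditions.*

The deficit may be far smaller than $k$, so the comparison of sparse and dense vectors cannot afford to lose a constant factor per coordinate. I make it within slices of dimension $d-1$ on which the likelihood is exactly constant.

**PROOF OF LEMMA 1:** Put

$$b=n^{\gamma/60},\qquad h=n^{-1/2},\qquad T=b^3h,\qquad h_0=b^{-5}h.$$

Then $b\ge k$, $h^{\gamma/2}=b^{-15}$ and $h\le b^{-30}$. Throughout, $k$ is large in terms of $\gamma$ and $\eta$.

*Removing the normalization.* For $y\in[0,\infty)^k$ and $x=(\sigma,\psi)$, let

$$r_x(y)=|y|+\sigma\eta(Ay)_\psi,$$

which lies between $|y|/2$ and $3|y|/2$. Define

$$\Lambda(y)=\exp\Big\{\frac n{2k}\sum_x(q_x\log r_x-r_x+1)\Big\},$$

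$$R(y)^2=\sum_x(r_x-1)^2=2k(|y|-1)^2+2\eta^2\|Ay\|^2.$$

Let $\nu$ be the measure on the orthant with density $\Lambda(y)\prod_\phi y_\phi^{\alpha-1}$, and let $\nu_*$ be its total mass. Substitute $y=tf$ with $t=|y|$. Under $\nu/\nu_*$, the vector $f$ then has the posterior law (1), and $t$ has the Gamma law with shape $n+k\alpha$ and rate $n$. In particular, $|y|\le2$ with probability tending to one.

*Flatness on small cells.* Partition the orthant into grid cubes of side $h_0$. Across one cell each $r_x$ changes by at most $3kh_0/2$, so $R$ changes by at most $T$. A cell meeting $\{R\le2T\}$ therefore lies in $\{R\le3T\}$. There $r_x\ge1/2$ and, by (4), $|q_x-r_x|\le4T$. Consequently

$$\Big|\frac{\partial\log\Lambda}{\partial y_\phi}\Big|\le\frac n{2k}\sum_x\frac32\,\frac{|q_x-r_x|}{r_x}\le12nT.$$

Since $12nTkh_0\le12/b\le1$, the function $\Lambda$ varies by a factor of at most $e$ on each such cell.

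*Localization.* At $y=\mathbf 1/k$ one has $R=0$ and $\Lambda=1$. The cell containing this point gives $\nu_*\ge h_0^k/e$. From $\log r\le2(\sqrt r-1)$,

$$q\log r-r+1\le2(q-1)(\sqrt r-1)-(\sqrt r-1)^2\le2(q-1)^2-\tfrac12(\sqrt r-1)^2.$$

When $|y|\le2$, each $r_x\le3$, so $(\sqrt{r_x}-1)^2\ge(r_x-1)^2/8$. It follows that $\log\Lambda\le k^3-nR^2/(32k)$, and hence

$$\frac{\nu\{|y|\le2,\ R>T\}}{\nu_*}\le e\Big(\frac2{\alpha h_0}\Big)^k\exp(b^3-b^5/32)\longrightarrow0,$$

because $k\log\{2/(\alpha h_0)\}=O(b\log b)$. Thus $R\le T$ with probability tending to one. On that event $|y|\ge1/2$ and $\|Af\|\le2T/\eta\le k^{-3}$. This proves the first part of (5).

*Smoothing the prior.* On each interval $[ih_0,(i+1)h_0)$ replace $u^{\alpha-1}$ by its average,

$$g(u)=h_0^{\alpha-1}\{(i+1)^\alpha-i^\alpha\}/\alpha.$$

Monotonicity and the inequality $(i+1)^\alpha-i^\alpha\le(i+1)^{\alpha-1}$ give

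$$(u+h_0)^{\alpha-1}\le g(u)\le\alpha^{-1}\max(u,h_0)^{\alpha-1}.\tag{6}$$

Let $\tilde\nu$ have density $\Lambda(y)\prod_\phi g(y_\phi)$. On a cell meeting $\{R\le2T\}$, the masses of $\nu$ and $\tilde\nu$ agree within a factor $e$.

Let $B$ be the union of the cells containing a point with $R\le T$ at which $y/|y|$ violates the second part of (5). Then $B\subset\{R\le2T\}$, and every $y\in B$ has at least $s+\gamma k$ coordinates exceeding $b^{-5}$. The inequality $\alpha\log(1/\alpha)\le1-\alpha$ gives $\alpha^{-k}\le(e/\alpha)^\Delta\le b^{3\Delta}$. So (6) implies

$$\prod_\phi g(y_\phi)\le b^{8\Delta}\,h^{-(1-\alpha)(k-s-\gamma k)}\qquad(y\in B).\tag{7}$$

*Comparison within a slice.* Consider an affine slice $F=\{y:|y|=t,\ Ay=\xi\}$. It has dimension $d-1$, and $R$ and $\Lambda$ are constant on it. Suppose that $R\le2T$ there. Then $1/2\le t\le3/2$ and $\|\xi\|\le a$, where $a=b^4h$. The point

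$$y^\circ=(t-2ka)f^*+2a\mathbf 1+\xi$$

belongs to $F$. The ball in $F$ of radius $a$ about $y^\circ$ lies in the orthant. On this ball, coordinates outside the support of $f^*$ are at most $4a$, and the others are at most $3/2$. By (6), throughout the ball,

$$\prod_\phi g(y_\phi)\ge b^{-5\Delta}\,h^{-(1-\alpha)(k-s)}.\tag{8}$$

The part of $F$ in the orthant is within distance 3 of $y^\circ$. Its volume is therefore at most $(3/a)^{d-1}\le h^{-d}\le h^{-\gamma\Delta/2}$ times that of the ball. By (7) and (8), the fraction of the slice's $\tilde\nu$ mass that lies in $B$ is at most

$$b^{13\Delta}h^{\gamma\Delta}h^{-\gamma\Delta/2}=b^{-2\Delta}\le1/b.$$

Integrating over slices gives

$$\nu(B)\le e\,\tilde\nu(B)\le(e/b)\,\tilde\nu\{R\le2T\}\le(e^2/b)\,\nu_*.$$

This proves the second part of (5). □

It remains to find subspaces whose sparse points are hard to locate. I use the following consequence of the quasi-linear PCP theorem (Dinur, 2007) and the linear-size gap-preserving reductions to maximum cut (Papadimitriou and Yannakakis, 1991).

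> There are a constant $\rho<1$ and a polynomial-time map from 3-CNF formulas with at most $m$ clauses to pairs $(G,C)$, where $G$ is a multigraph with at most $m^{1+o(1)}$ vertices and edges and $C$ is an integer. If the formula is satisfiable, some cut of $G$ has at least $C$ edges. Otherwise every cut has at most $\rho C$ edges.

I take $\rho$ rational and at least $2/3$. One may also assume that $C$ lies between half the number of edges and the number of edges. Outside that range the answer is immediate, and one can substitute a single edge with $C=1$ or a triangle with $C=3$.

Put $\tau=(1-\rho)/4$ and take an integer $Z\ge C/\tau$. Given a real number $t$ and real numbers $z_u$ indexed by the vertices, form for each edge $uv$ the two entries

$$t+z_u-z_v,\qquad t+z_v-z_u.$$

Repeat each entry $\lceil Z/C\rceil$ times. This gives at most $8Z$ entries; pad to exactly $8Z$ with copies of $t$. The resulting vectors form a subspace $W(G)\subset\mathbb R^{8Z}$. It contains the constants, and its dimension is at most one more than the number of vertices, however large $Z$ is. The average entry of such a vector is $t$.

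**LEMMA 2** *If the formula is satisfiable, $W(G)$ contains a probability vector with at most $7Z$ nonzero entries. If it is not, every nonnegative vector in $W(G)$ with average entry $t>0$ has at least $(7+\tau)Z$ entries of size at least $\tau t$.*

**PROOF OF LEMMA 2:** In the first case take $t=1$ and let $z$ indicate one side of a cut with at least $C$ edges. All entries lie in $\{0,1,2\}$, and at least $C\lceil Z/C\rceil\ge Z$ of them vanish. Normalize this vector.

In the second case, nonnegativity gives $|z_u-z_v|\le t$ on every edge. Color vertex $u$ by the parity of $\lfloor U+z_u/t\rfloor$, with $U$ uniform on $[0,1]$. Edge $uv$ is cut with probability $|z_u-z_v|/t$. At most one of its two entries is below $\tau t$, and in that case the probability exceeds $1-\tau$. So there are at most $\rho C/(1-\tau)$ such edges. After repetition, the number of entries below $\tau t$ is at most

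$$\frac{\rho(1+\tau)}{1-\tau}\,Z\le(1-\tau)Z.\qquad\square$$

To exclude errors close to one, I let many formulas compete for the posterior mass. The concluding step, which prunes a list of partial assignments, is a standard device; see Ogihara (1995).

**PROOF OF THEOREM 1:** By decreasing them, assume that $\varepsilon$ and $\delta$ are rational. Fix a power of two $L\ge3/\varepsilon$, and set $\eta=\varepsilon/3$ and $\gamma=\tau/(8L)$.

*The model.* Given $L$ formulas with at most $m$ clauses each, form their graphs and put

$$W=W(G_1)\oplus\cdots\oplus W(G_L),\qquad k=8LZ.$$

Thus $\Phi$ consists of blocks $\Phi_1,\ldots,\Phi_L$, and $d\le m^{1+o(1)}$. Choose $Z$ to be a power of two, with $k$ of order $m^{2/\delta}$ in case (a), and with $\log k$ of order $m^{1/(1+\delta/2)}$ in case (b). For large $m$, either choice gives $d\le\gamma\Delta/2$, and $Z\ge C/\tau$ for each graph. Take $n=k^{\lceil60/\gamma\rceil}$. The matrix $A$ is rational and can be computed in time polynomial in $k$.

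*The posterior selects a block.* Suppose that exactly one formula is satisfiable, say the first. Lemma 2 provides $f^*\in W$ with at most $s=7Z$ nonzero entries. Draw uniform data, which is to sample from $f^*$ in model (3). By (4) and Lemma 1, the expected posterior probability of (5) tends to one.

If $f$ satisfies (5), then $y=f-Af+k^{-3}\mathbf 1$ belongs to $W$, and $f_\phi\le y_\phi\le f_\phi+2k^{-3}$. Suppose $y$ had average entry at least $3/(\tau k^3)$ on an unsatisfiable block. By Lemma 2, $f$ would then have at least $(7+\tau)Z=s+\gamma k$ entries of size at least $k^{-3}$, contrary to (5). Hence (5) implies

$$f(\Phi_1)\ge1-3/(\tau k^2).\tag{9}$$

*Identifiability.* In (3), replace $A$ by $A+n^{-2}(I-A)$. This matrix is invertible and has norm at most one. The new model is therefore identifiable, with $\overline p/\underline p\le(1+\eta)/(1-\eta)\le1+\varepsilon$. Every $c(x,f)$ changes by a factor $1+O(n^{-2})$. So the posterior, and the law of the sample under $f^*$, each change by $O(1/n)$ in total variation.

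Run the supposed algorithm on this model with uniform data. Doing so requires no knowledge of $f^*$. By (9), $Ef^B(\Phi_1)\to1$, and (2) gives

$$E\hat f(\Phi_1)\ge\varepsilon-o(1).\tag{10}$$

An approximate posterior sampler also satisfies (10), since its output obeys (9) with probability at least $\varepsilon-o(1)$.

*Discarding a formula.* Repeat the run $m$ times independently, average the outputs, and discard a formula whose block receives the least mass. That mass is at most $1/L\le\varepsilon/3$. If exactly one formula is satisfiable, then (10) and Hoeffding's inequality show that it is discarded with probability at most $\exp(-2m\varepsilon^2/9)$, for large $m$.

*Deciding satisfiability.* Given one formula with $m$ clauses, keep a list of partial assignments, starting from the empty one. For each variable in turn, extend every member of the list in both ways. While the list has at least $L$ members, apply the discarding procedure to the restricted formulas of $L$ of them. At the end, accept if some surviving assignment satisfies the formula.

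An unsatisfiable formula is never accepted. A satisfiable one is rejected only if some call discards the sole satisfiable formula among its $L$ inputs. There are $O(m)$ calls, so this has probability tending to zero. The total time is $k^{O(1)}$, which is polynomial in $m$ in case (a) and $2^{o(m)}$ in case (b). □

## 4. An Algorithm for Small Deficits

I rely on polynomial-time log-concave sampling and integration (Applegate and Kannan, 1991; Lovász and Vempala, 2006), in the following weak form.

> Let an explicitly given polytope of bounded diameter contain a known ball of radius $r_0$. Let $\log\lambda$ be efficiently computable, concave and $L_0$-Lipschitz on it. One can sample the density proportional to $\lambda$ within total variation distance $\zeta$, and estimate its normalizing integral within a factor $1\pm\zeta$ with probability at least $1-\zeta$, in time polynomial in the input length, $1/r_0$, $L_0$ and $1/\zeta$.

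It suffices to reach error $O(\varepsilon)$ and then rescale $\varepsilon$. Let $\theta=2^{-\ell}$ be the largest power of $1/2$ not exceeding $(\varepsilon/k)^3/(M+n)$, so that $\ell=O(\log N)$. Let $S$ be the set of probability vectors with all entries at least $\theta$.

Restricting to $S$ costs little. Given the latent values, $f_\phi=\Gamma_\phi/\Gamma$, where the $\Gamma_\phi$ are independent Gamma variables of shape at least $1/2$ and their sum $\Gamma$ has mean $M+n$. Therefore

$$\Pr(f_\phi<\theta)\le\Pr\{\Gamma_\phi<(\varepsilon/k)^2\}+\Pr\{\Gamma>(M+n)k/\varepsilon\}\le3\varepsilon/k.$$

So $S$ has posterior probability at least $1-3\varepsilon$.

Write the posterior density conditioned on $S$ as $\pi=\lambda v/I$, where $I$ is the normalizing constant and

$$\lambda(f)=\prod_i c(x_i,f)\prod_\phi f_\phi^{(\alpha_\phi-1)_+},\qquad v(f)=\prod_\phi f_\phi^{-(1-\alpha_\phi)_+}.$$

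Here $\lambda$ is log-concave, $v$ is convex, and $1\le v\le2^{\ell\Delta}$ on $S$. For convex $Q\subset S$ of positive volume, put $I(Q)=\int_Q\lambda$, and let $\mu_Q$ be the density $\lambda1_Q/I(Q)$.

Form a *random box* by intersecting $S$ with $J=\lceil2\Delta\log\ell\rceil$ independent constraints $f_\phi\le2^{-j}$. In each, $\phi$ is drawn with probability $(1-\alpha_\phi)_+/\Delta$, and $j$ is uniform on $\{0,\ldots,\ell-1\}$. When $\Delta=0$ there are no constraints.

**LEMMA 3** *For almost every $f\in S$, with probability at least $\ell^{-2J}$ the random box $Q$ has positive volume and satisfies $\pi(f)\le16^\Delta\mu_Q(f)$.*

Using $\mu_S$ alone would give the bound $2^{\ell\Delta}$, which is polynomial in $N$ only for bounded $\Delta$. Conditioning on a few random coordinates is familiar from correlation rounding (Raghavendra and Tan, 2012). Here log-concavity makes the progress geometric and yields a pointwise bound.

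**PROOF OF LEMMA 3:** I first recall an inequality from reliability theory (Barlow and Proschan, 1965). If $Y\ge0$ has a log-concave density, then

$$\Pr(Y\le t)\le t/EY.\tag{11}$$

Indeed, $H(t)=-\log\Pr(Y>t)$ is convex with $H(0)=0$, and $H(EY)\le EH(Y)=1$. So $\Pr(Y\le t)\le H(t)\le t/EY$ for $t\le EY$. For larger $t$ the bound is trivial.

Assume $\Delta>0$. Fix $f$ in the relative interior of $S$ with no entry equal to a power of $1/2$, so that every box containing $f$ has positive volume. Impose the constraints one at a time, and for the current box $Q\ni f$ put

$$P(Q)=\log_2\frac{\pi(f)}{\mu_Q(f)}=\log_2\frac{v(f)I(Q)}{I}.$$

Initially $P(S)\le\ell\Delta$. If $P(Q)\le4\Delta$, then with probability $1/\ell$ the next constraint has $j=0$ and changes nothing.

Suppose instead that $P(Q)>4\Delta$, and let $\bar f$ be the mean of $\mu_Q$. Jensen's inequality gives $I\ge I(Q)v(\bar f)$. Hence $P(Q)\le\Delta\bar u$, where

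$$u_\phi=\log_2(\bar f_\phi/f_\phi),\qquad\bar u=\sum_\phi\frac{(1-\alpha_\phi)_+}{\Delta}\,u_\phi.$$

Since $u_\phi\le\ell$ and $\bar u>4$, the next coordinate satisfies $u_\phi\ge\bar u-1$ with probability at least $1/\ell$. With further probability at least $1/\ell$, the threshold satisfies $f_\phi\le2^{-j}\le2f_\phi$.

When both events occur, the new box $Q'$ contains $f$. The marginals of $\mu_Q$ are log-concave, so (11) gives $I(Q')/I(Q)\le2^{1-u_\phi}$. Thus

$$P(Q')\le P(Q)+2-\bar u\le P(Q)-\bar u/2\le P(Q)\,e^{-1/(2\Delta)}.$$

In either case the step is favorable with conditional probability at least $\ell^{-2}$. After $J$ favorable steps, $P\le\max\{4\Delta,\ \ell\Delta e^{-J/(2\Delta)}\}=4\Delta$. □

**PROOF OF THEOREM 2:** Draw $K=\lceil\ell^{2J}\log(1/\varepsilon)\rceil$ independent boxes. Remove those of zero volume and add $S$. Let $\mu$ be the average of the corresponding densities $\mu_Q$. Put $K'=(K+1)16^\Delta$ and $D=\{f:\pi(f)>K'\mu(f)\}$. By Lemma 3 and Fubini's theorem, $E\pi(D)\le\varepsilon$.

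Draw $\lceil K'k^2/\varepsilon^2\rceil$ independent points from $\mu$ and average the vectors $f\,\pi(f)/\mu(f)$. This estimates the mean of $\pi$ without bias. The terms from $D$ contribute expected $\ell_1$ error at most $2\varepsilon$. Off $D$, each coordinate of a term has second moment at most $K'$, so those terms contribute at most $\varepsilon$. Rescaling the average to sum to one at most doubles the error.

After rescaling, the weights are needed only up to a common factor, and

$$\frac{\pi(f)}{\mu(f)}\ \propto\ \frac{v(f)}{\sum_{Q\ni f}1/I(Q)}.$$

Relative errors of $\varepsilon$ in the integrals $I(Q)$ therefore change the result by $O(\varepsilon)$. Choose $\zeta$ to be $\varepsilon$ divided by the total number of draws and integrals. Then approximate sampling and failed integrations also contribute $O(\varepsilon)$.

It remains to check that the quoted algorithms apply. The partial derivatives of $\log\lambda$ on $S$ are at most $(n+M)/\theta$. A box has the form $\{f\in S:f_\phi\le t_\phi\text{ for all }\phi\}$, where each $t_\phi\in[2\theta,1]$ is a multiple of $\theta$. It has positive volume exactly when $\sum_\phi t_\phi\ge1+\theta$. In that case it contains the relative ball of radius $\theta^2/k$ about the point with coordinates

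$$\theta+(t_\phi-\theta)\frac{1-k\theta}{\sum_\psi t_\psi-k\theta}.$$

The total time is thus polynomial in $N$ and $K'$. Since $\ell^{2J}\le\ell^2\exp\{4\Delta(\log\ell)^2\}$ and $\ell=O(\log N)$, the stated bound follows. □

## 5. The Examples Revisited

Throughout this section I assume NP ≠ RP.

*5.1. A Fixed Dirichlet Process.* Take the prior on $[0,1]$ with uniform center and any fixed mass $M$. Let the sampling density be constant in $\phi$ on each of $k$ equal intervals. The interval masses then have posterior (1). By Theorem 1, no polynomial-time algorithm approximates the Bayes estimate within a fixed distance less than one for all such models. Moreover,

$$f^B=\frac{Mf_0+\sum_i\Pr(\phi_i\in\cdot\mid x_1,\ldots,x_n)}{M+n},$$

so the difficulty extends to the posterior distributions of the individual random effects.

*5.2. Topics and Portfolios.* Let the Dirichlet parameters share a constant rational value $\alpha$. The posterior mean can be approximated in randomized polynomial time exactly when $\alpha\ge1$. For every $\alpha<1$ approximate posterior sampling is hard as well, which answers the question of Sontag and Roy (2011) for constant symmetric priors. Taking $\alpha=1/2$ shows that the weights of the Cover–Ordentlich portfolio cannot be approximated in polynomial time. This does not prevent other efficiently computable portfolios from having good regret guarantees.

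## References

Amaldi, E. and Kann, V. (1998). On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.*, **209**, 237-260.

Antoniak, C.E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.*, **2**, 1152-1174.

Applegate, D. and Kannan, R. (1991). Sampling and integration of near log-concave functions. *Proc. 23rd ACM Symp. Theory of Computing*, 156-163.

Barlow, R.E. and Proschan, F. (1965). *Mathematical Theory of Reliability.* Wiley, New York.

Cover, T.M. and Ordentlich, E. (1996). Universal portfolios with side information. *IEEE Trans. Inform. Theory*, **42**, 348-363.

Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM*, **54**, Article 12.

Favaro, S. and Fortini, S. (2026). Merging of Bayes and quasi-Bayes empirical Bayes procedures for Poisson compound decisions. arXiv:2607.02340.

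Fortini, S. and Petrone, S. (2020). Quasi-Bayes properties of a procedure for sequential learning in mixture models. *J. Roy. Statist. Soc. Ser. B*, **82**, 1087-1114.

Ghosh, J.K. and Tokdar, S.T. (2006). Convergence and consistency of Newton's algorithm for estimating mixing distribution. In *Frontiers in Statistics*, Eds. J. Fan and H. Koul, 429-443. Imperial College Press, London.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.*, **63**, 512-530.

Kalai, A. and Vempala, S. (2002). Efficient algorithms for universal portfolios. *J. Mach. Learn. Res.*, **3**, 423-440.

Liu, J.S. (1996). Nonparametric hierarchical Bayes via sequential imputations. *Ann. Statist.*, **24**, 911-930.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *Proc. 47th IEEE Symp. Foundations of Computer Science*, 57-68.

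Newton, M.A. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā Ser. A*, **64**, 306-322.

Ogihara, M. (1995). Polynomial-time membership comparable sets. *SIAM J. Comput.*, **24**, 1068-1081.

Papadimitriou, C.H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, **43**, 425-440.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. 23rd ACM-SIAM Symp. Discrete Algorithms*, 373-387.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. Roy. Statist. Soc. Ser. B*, **73**, 689-710.

Sontag, D. and Roy, D.M. (2011). Complexity of inference in latent Dirichlet allocation. *Advances in Neural Information Processing Systems*, **24**.

Tokdar, S.T., Martin, R. and Ghosh, J.K. (2009). Consistency of a recursive estimate of mixing distributions. *Ann. Statist.*, **37**, 2502-2522.
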